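# How Hard Is It to Side-Step a Fairness Audit? Tight Bounds for Repairing Unfair Classifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davidson and Ravi audit a classification of $n$ people by searching all combinations of $m$ protected status variables for an under-represented group. They prove that the search is NP-complete. They then argue that an unfair classification cannot be efficiently repaired by moving a few people, even when the reason for the unfairness is known. We determine how hard repair actually is. Consider two equal classes and a fixed tolerance $\gamma$, and let OPT be the fewest moves needed to pass the audit. Given the worst-treated group, a lottery passes with about $\mathrm{OPT}/\gamma$ moves, and improving the factor $1/\gamma$ is NP-hard. Given repeated audits, $\mathrm{OPT}+O(\sqrt{m\,\mathrm{OPT}}+m)$ moves suffice. Our main theorem shows that both additive terms are optimal: beating either is $\Sigma_2^p$-hard. Up to this threshold repair is no harder than auditing. Beyond it, even an auditor who answers instantly is not enough, unless the polynomial hierarchy collapses.

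**Keywords:** Classification · Auditing · Fairness · Post-Processing · Complexity

## 1 Introduction and Motivation

Work on post-processing for fairness asks two questions. *Auditing* asks whether a given division of people into classes treats some group unfairly. *Repair* asks how to make the division fair while changing as little as possible. With one protected status variable (PSV), auditing is a matter of counting, and several versions of repair can be solved efficiently [4]. With $m$ binary PSVs there are exponentially many groups, and Davidson and Ravi [5] show that auditing becomes NP-complete.

Their main reason for caring about this hardness concerns repair. They want a test that cannot be side-stepped: an organization that fails it, and is told why, should be unable to pass by shuffling a few people. They infer this property from the hardness of auditing but do not prove it. The inference is not automatic. When $n$ is a large enough multiple of $m$, a random classification passes with high probability, and no audit is needed to produce one. The real question is how few people an efficient repairer can get away with moving.

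We answer this question with matching upper and lower bounds. Our contributions are as follows.

1. One explanation of unfairness, namely the worst-treated group, suffices to repair with about $\mathrm{OPT}/\gamma$ moves (Theorem 1). So the test can be side-stepped up to a constant factor and an additive $O(m)$.
2. The factor $1/\gamma$ is optimal for a repairer who has only this explanation (Theorem 4).
3. Polylogarithmically many audits reduce the factor to $1+\varepsilon$, and polynomially many give $\mathrm{OPT}+O(\sqrt{m\,\mathrm{OPT}}+m)$ (Theorem 2). This extends to several classes and to utility weighted audits (Theorem 3).
4. Our main result is that improving either additive term beyond a constant factor is $\Sigma_2^p$-hard (Theorem 5). In this range the claim of [5] holds in a stronger form than was proposed, since the repairer may be told why *every* attempt fails.

**Organization.** We first give an overview. We then formulate repair for count-based audits and extend the formulation to utilities. The intractability results, related work and conclusions follow. All proofs are in the supplement.

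## 2 High Level Overview of Our Approach

Table 1 summarizes the results.

| The repairer has | Moves achievable in randomized polynomial time | Matching hardness |
|---|---|---|
| The worst-treated group | $\mathrm{OPT}/\gamma+O(\sqrt{m\,\mathrm{OPT}}+m)$ | Any smaller constant factor is NP-hard |
| Repeated audits | $\mathrm{OPT}+O(\sqrt{m\,\mathrm{OPT}}+m)$ | Beating either additive term is $\Sigma_2^p$-hard |

*Table 1. The cost of passing an audit with two equal classes and fixed tolerance $\gamma$.*

**How we repair.** Reassigning each person at random with probability $s/n$ shrinks the expected disparity of every group by the same factor, including groups that nobody has found. For a group near the tolerance the gain is of order $s$ people. The sampling error, over all $2^m$ groups at once, is of order $\sqrt{ms}+m$. A small lottery therefore pays for its own error. A slightly larger one also pays for rounding a fractional repair, which we learn from the auditor's answers.

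**How we prove hardness.** The imbalance of a group is a polynomial in the bits that select its PSVs, with one monomial per person. We design these polynomials so that a large *ballast* population pushes chosen groups to the edge of the tolerance. Whether the audit passes then depends on a *core* population, whose classification encodes an assignment to a quantified formula. There are two difficulties. The repairer may also move the ballast, so we must make that unprofitable. We must also ensure that every wrong classification of the core fails by the full sampling error.

**Importance of the second level of the hierarchy.** NP-hardness says little about a repairer who can run the same integer programming solver as the auditor. $\Sigma_2^p$-hardness does apply to such a repairer. It rules out any polynomially long sequence of polynomial-size integer programs, unless the polynomial hierarchy collapses.

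## 3 A Formulation for Count-Based Repair

There are $n$ people, each described by $m\ge1$ binary PSVs. A person *has* a PSV if its value for that person is 1. A classification $\Pi$ divides the people into classes $C_1,\dots,C_K$ of sizes $n_1,\dots,n_K$.

**Definition 1.** A set $x$ of PSVs *covers* the people who have at least one PSV in $x$. The *group* $G_x$ consists of everyone else. Let $P(x\mid C)$ be the fraction of $C$ covered by $x$. The *disparity* of $\Pi$ is
$$\Delta(\Pi)=\max_{x,k}\ \big[P(x\mid \neg C_k)-P(x\mid C_k)\big].$$
The classification *passes* with tolerance $\gamma$ if $\Delta(\Pi)\le\gamma$.

This is the count-based test in Table 1 of [5], except that we let equality pass.

**Example:** If $x=\{\texttt{Female},\texttt{Married}\}$, then $G_x$ consists of the people who are neither female nor married. The covered people are under-represented in a class exactly when $G_x$ is over-represented there.

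**Problem 1 (Minimum Repair).** A *repair* of $\Pi$ is a classification that has the same class sizes and passes. Its *cost* is the number of people whose class differs from that in $\Pi$. Find a repair of minimum cost, denoted OPT.

In the next two theorems there are two equal classes and $\gamma\in(0,1)$ is a fixed rational. We assume $n\ge Cm$, where $C$ is a sufficiently large constant depending only on $\gamma$. A repair then always exists.

**Theorem 1.** *Given a set $x$ attaining $\Delta(\Pi)$, a randomized polynomial time algorithm finds, with probability at least $2/3$, a repair of cost at most*
$$\mathrm{OPT}/\gamma+C\big(\sqrt{m\,\mathrm{OPT}}+m\big).$$

An *audit* takes a classification of the given population and either reports that it passes or returns some violation.

**Theorem 2.** *For every $\varepsilon\in(0,1]$, a randomized algorithm finds a repair of cost at most*
$$(1+\varepsilon)\,\mathrm{OPT}+C\big(\sqrt{m\,\mathrm{OPT}}+m\big).$$
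*In expectation it uses $O(\varepsilon^{-2}\log^2 n)$ audits and $\mathrm{poly}(n,1/\varepsilon)$ time. Taking $\varepsilon=1/n$ gives cost $\mathrm{OPT}+O(\sqrt{m\,\mathrm{OPT}}+m)$.*

**Proofs:** See supplement.

**Notes:**

1. The repairs are ordinary classifications, and they meet the original tolerance with no slack.
2. The proofs use only the fact that there are at most $2^m$ groups, so they apply to any family of groups of that size.
3. The algorithm of Theorem 2 never reads the PSVs. It needs only the membership lists of the groups that the auditor reports.

## 4 Extensions to Utility Based Classification

A *fractional classification* $p$ gives each person $v$ a probability distribution $(p_{v1},\dots,p_{vK})$ over the classes. Ordinary classifications are the 0/1 case. Define
$$\mathrm{cost}(p)=\sum_v\big(1-p_{v,\Pi(v)}\big),\qquad e_{x,k}(p)=\sum_{v\in G_x}\Big(p_{vk}-\frac{n_k}{n}\Big).$$

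A *linear audit* is given by a rational threshold $\Gamma$ and a finite set $\mathcal U\subseteq[-1,1]^K$ of rational vectors. A *test* is a pair $(x,U)$ with $U\in\mathcal U$, and its *value* at $p$ is $\sum_k U_k\,e_{x,k}(p)$. A classification passes if every test has value at most $\Gamma$. Two audits of [5] have this form.

- **Count-based.** We have $P(x\mid\neg C_k)-P(x\mid C_k)=n\,e_{x,k}/(n_k(n-n_k))$. Put $\Gamma_k=\gamma n_k(n-n_k)/n$ and $\Gamma=\min_k\Gamma_k$. For each $k$, let $\mathcal U$ contain the $k$th unit vector multiplied by $\Gamma/\Gamma_k$.
- **Utility weighted.** With equal class sizes, $\sum_kU_ke_{x,k}$ is the utility that the people covered by $x$ lose relative to a random allocation. Let $\mathcal U$ consist of the corners of the box of allowed utilities, scaled into $[-1,1]^K$.

Fix $K\ge2$ and a rational $\rho\in(0,1]$. In this section we assume $\Gamma\ge\rho n$ and $n\ge Cm$, for a sufficiently large $C=C(K,\rho)$.

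**Lemma 1.** *Suppose $\mathrm{cost}(p)\le c$ and $|e_{\emptyset,k}(p)|\le t$ for all $k$. In expected polynomial time one can draw a classification $\Pi'$ with class sizes $n_1,\dots,n_K$ such that, with probability at least $0.7$, both of the following hold.*

1. *The cost of $\Pi'$ is at most $c+C(t+\sqrt{mc}+m)$.*
2. *Every test with value at most $\Gamma+t$ at $p$ has value at most $\Gamma$ at $\Pi'$.*

**Theorem 3.** *For every such linear audit:*

- *(a) Given the largest value of a test at $\Pi$, the conclusion of Theorem 1 holds with $2/\rho$ in place of $1/\gamma$.*
- *(b) The conclusion of Theorem 2 holds.*

**Proofs:** See supplement.

## 5 Proof of Computational Intractability

Throughout this section $\gamma\in(0,1)$ is any fixed rational and there are two equal classes. All the hard instances satisfy the assumption $n\ge Cm$ of Theorems 1 and 2.

**Theorem 4.** *Fix $\varepsilon>0$ and any constant $C'$. Suppose a randomized polynomial time algorithm, given $\Pi$ and a set $x$ attaining $\Delta(\Pi)$, finds with probability at least $2/3$ a repair of cost at most $(1/\gamma-\varepsilon)\,\mathrm{OPT}+m^{C'}$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

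**Theorem 5 (Main Theorem).**

*(a) There is $c>0$ such that, for every $\varepsilon\in(0,1)$, it is $\Sigma_2^p$-hard to distinguish $\mathrm{OPT}\le m^{\varepsilon}$ from $\mathrm{OPT}>cm$.*

*(b) For every rational $a>1$ there is $c>0$ such that, on instances with $n=\Theta(m^a)$ and a given budget $b=\Theta(n)$, it is $\Sigma_2^p$-hard to distinguish the following cases.*

- *$\mathrm{OPT}\le b$.*
- *Every classification with equal classes and disparity at most $\gamma+c\sqrt{m/n}$ differs from $\Pi$ on more than $b+c\sqrt{mb}$ people.*

**Proofs:** See supplement.

A repair can be guessed and then checked with one audit. Hence deciding whether $\mathrm{OPT}\le b$ is $\Sigma_2^p$-complete. The gaps in Theorem 5 also show that each additive term in Theorem 2 is needed separately.

**Corollary 1.** *There is $c>0$ such that the following holds for all constants $C'$ and $\varepsilon>0$, unless the polynomial hierarchy collapses. No randomized polynomial time algorithm with an NP oracle finds on every instance, with probability at least $2/3$, a repair meeting any one of the bounds*
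$$\mathrm{OPT}+c\sqrt{m\,\mathrm{OPT}}+C'm,\qquad \mathrm{OPT}+C'\sqrt{m\,\mathrm{OPT}}+cm,\qquad m^{1-\varepsilon}\,\mathrm{OPT}.$$

**Proof:** Take $c$ to be half the smaller of the constants in Theorem 5, with $a=2$. On large instances, the first bound would decide the gap problem (b). Each of the other two would decide (a) with a small enough exponent. This gives $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$. The theorem that $\mathrm{NP}\subseteq\mathrm{BPP}$ collapses the hierarchy [19] relativizes, so the hierarchy collapses. ∎

## 6 Related Work

**Auditing and learning from an auditor.** Kearns et al. [10] relate subgroup auditing to agnostic learning, and Hsu, Huang and Juba [9] study it under specific distributions. Alternating between a learner and an auditor is due to Kearns et al. [10] and Hébert-Johnson et al. [8]. Those methods give predictors with additive guarantees measured as fractions of the population. Němeček et al. [12] use mixed-integer optimization to audit and train for intersectional fairness.

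Our upper bounds combine this alternation with three standard tools: randomized post-processing [7], randomized rounding [15], and the multiplicative update of [1]. What we add is a bound that scales with OPT while meeting the tolerance exactly, and a proof that this bound is optimal.

**Minimum repair.** Davidson and Ravi [4] study minimal modification of a clustering. Chakraborty et al. [2] give approximation algorithms and NP-hardness for finding the closest fair clustering. In those settings the protected groups are listed explicitly, so fairness can be checked efficiently. We know of no earlier tight bounds for repair against all PSV combinations.

**Hardness techniques.** The closest result in spirit to Theorem 5(b) is due to Charikar, Newman and Nikolov [3]. They prove tight NP-hardness for the discrepancy of explicitly listed sets, which gives no hardness against an algorithm with an NP oracle. Umans [18] proved polynomial-factor $\Sigma_2^p$-hardness for other minimization problems. We also borrow the use of expanders to keep copies of a variable consistent [14] and the random-sign argument behind Littlewood's mixed-norm inequality [11].

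## 7 Summary and Conclusions

An audit over all PSV combinations can be side-stepped, and the price depends on what the repairer learns. One explanation gives the factor $1/\gamma$ and no better. Repeated audits give the optimum up to $\Theta(\sqrt{m\,\mathrm{OPT}}+m)$ extra moves, and the remaining gap is $\Sigma_2^p$-hard to close. The hardness of auditing therefore does not stop an organization that may resubmit from passing at nearly minimum cost.

We have treated $\gamma$ as a constant and have not optimized how the additive terms depend on it. The pairwise equality test of [5] is not a linear audit in our sense, and the complexity of its repair problem remains open.

## References

1. Cesa-Bianchi, N., Mansour, Y., Stoltz, G.: Improved second-order bounds for prediction with expert advice. Machine Learning 66 (2007)
2. Chakraborty, D., Chatterjee, K., Das, D., Nguyen, T.L., Nobahari, R.: Towards fair representation: Clustering and consensus. arXiv:2506.08673 (2025)
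3. Charikar, M., Newman, A., Nikolov, A.: Tight hardness results for minimizing discrepancy. In: Proc. SODA (2011)
4. Davidson, I., Ravi, S.S.: Making existing clusterings fairer: Algorithms, complexity results and insights. In: Proc. AAAI (2020)
5. Davidson, I., Ravi, S.S.: Towards auditing unsupervised learning algorithms and human processes for fairness. arXiv:2209.11762 (2022)
6. Gabber, O., Galil, Z.: Explicit constructions of linear-sized superconcentrators. J. Comput. Syst. Sci. 22 (1981)
7. Hardt, M., Price, E., Srebro, N.: Equality of opportunity in supervised learning. In: Proc. NeurIPS (2016)
8. Hébert-Johnson, Ú., Kim, M.P., Reingold, O., Rothblum, G.N.: Multicalibration: Calibration for the (computationally-identifiable) masses. In: Proc. ICML (2018)
9. Hsu, D., Huang, J., Juba, B.: Distribution-specific auditing for subgroup fairness. arXiv:2401.16439 (2024)
10. Kearns, M., Neel, S., Roth, A., Wu, Z.S.: Preventing fairness gerrymandering: Auditing and learning for subgroup fairness. In: Proc. ICML (2018)
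11. Littlewood, J.E.: On bounded bilinear forms in an infinite number of variables. Quart. J. Math. 1 (1930)
12. Němeček, J., Kozdoba, M., Kryvoviaz, I., Pevný, T., Mareček, J.: Intersectional fairness via mixed-integer optimization. arXiv:2601.19595 (2026)
13. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014)
14. Papadimitriou, C.H., Yannakakis, M.: Optimization, approximation, and complexity classes. J. Comput. Syst. Sci. 43 (1991)
15. Raghavan, P., Thompson, C.D.: Randomized rounding: A technique for provably good algorithms and algorithmic proofs. Combinatorica 7 (1987)
16. Sipser, M., Spielman, D.A.: Expander codes. IEEE Trans. Inf. Theory 42 (1996)
17. Stockmeyer, L.J.: The polynomial-time hierarchy. Theor. Comput. Sci. 3 (1976)
18. Umans, C.: Hardness of approximating $\Sigma_2^p$ minimization problems. In: Proc. FOCS (1999)
19. Zachos, S.: Probabilistic quantifiers and games. J. Comput. Syst. Sci. 36 (1988)

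---

# Supplementary Material

## A Additional Material for Sections 3 and 4

Let $u$ be the fractional classification with $u_{vk}=n_k/n$. Every $e_{x,k}(u)$ is zero.

### A.1 Proof of Lemma 1

Set
$$L=2m+2K,\qquad \kappa=2K^2/\rho,\qquad s=\big\lceil 4\kappa(t+\sqrt{2cL})+32\kappa^2L\big\rceil .$$
Take $C$ large enough that $n\ge Cm$ implies $n\ge32\kappa^2L$. Let $\lambda=\min(1,s/n)$ and $p'=(1-\lambda)p+\lambda u$. Then $e_{x,k}(p')=(1-\lambda)e_{x,k}(p)$ and $\mathrm{cost}(p')\le c':=\min(n,c+s)$.

Assign people to classes independently according to $p'$. Then restore the class sizes by moving people from overfull classes to underfull ones. The result is $\Pi'$.

Put $E=\sqrt{2c'L}+L$. Each of $\kappa(t+\sqrt{2cL})$, $\kappa\sqrt{2sL}$ and $\kappa L$ is at most $s/4$, so
$$\kappa(t+E)\le s. \tag{1}$$

After the independent step, the cost and each $e_{x,k}$ are sums of independent indicators, up to an additive constant. Each has variance at most $c'$, because $p'_{vk}(1-p'_{vk})\le1-p'_{v,\Pi(v)}$ for every $k$. By Bernstein's inequality, each deviates from its mean by more than $E$ with probability at most $2e^{-L}$. The probability that any of them does is at most
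$$2(K2^m+1)e^{-L}\le(2/e^2)^m<0.3.$$
Assume that none does.

*Case $s<n$.* Every class size is within $t+E$ of its target, so restoring the sizes moves at most $K(t+E)/2$ people. Hence the cost and every $e_{x,k}$ differ between $p'$ and $\Pi'$ by at most $K(t+E)$. By (1), $\mathrm{cost}(\Pi')\le c+2s$. A test with value at most $\Gamma+t$ at $p$ has, at $\Pi'$, value at most
$$(1-\lambda)(\Gamma+t)+K^2(t+E)\le\Gamma-\rho s+\rho\kappa(t+E)\le\Gamma .$$

*Case $s\ge n$.* Here $p'=u$, so the same estimate applies with $t$ replaced by 0. Every test has value at most $K^2E$ at $\Pi'$. Since $c'=n\ge32\kappa^2L$, we have $\kappa E\le n$, and so $K^2E\le\rho n\le\Gamma$. The cost is at most $n\le s$.

In both cases the cost is at most $c+2s=c+O(t+\sqrt{mc}+m)$. ∎

Taking $p=u$ and $t=0$ shows that a repair exists.

### A.2 Proofs of Theorem 1 and Theorem 3(a)

Let $S$ be the largest value of a test at $\Pi$. If $S\le\Gamma$, return $\Pi$. Otherwise put
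$$p=(\Gamma/S)\,\Pi+(1-\Gamma/S)\,u .$$
All tests have value at most $\Gamma$ at $p$. Apply Lemma 1 with $t=0$ and $c=\mathrm{cost}(p)$, stopping if the sampling takes 100 times its expected time. It remains to bound $\mathrm{cost}(p)$.

One move changes the value of a test by at most 2, so $\mathrm{OPT}\ge(S-\Gamma)/2$. Thus $\mathrm{cost}(p)\le(S-\Gamma)n/\Gamma\le2\,\mathrm{OPT}/\rho$. This proves Theorem 3(a).

For Theorem 1, write $\Delta=\Delta(\Pi)$. Then $\Gamma/S=\gamma/\Delta$ and $\mathrm{cost}(p)=(\Delta-\gamma)n/(2\Delta)$. A repair of cost $j$ moves $j/2$ people in each direction, so it changes the disparity by at most $2j/n$. Therefore $\mathrm{OPT}\ge(\Delta-\gamma)n/2$, and $\mathrm{cost}(p)\le\mathrm{OPT}/\Delta\le\mathrm{OPT}/\gamma$. ∎

### A.3 Proofs of Theorem 2 and Theorem 3(b)

Theorem 2 is the special case $K=2$, $\rho=\gamma/4$. We may assume that $1/\varepsilon$ is an integer. For an integer $b\ge1$, we give a procedure that either returns a repair of cost $b+O(\varepsilon b+\sqrt{mb}+m)$ or correctly reports $\mathrm{OPT}>b$.

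Put $t=\varepsilon b$ and $\eta=\varepsilon/8$. Start with $p_{v,\Pi(v)}=1-1/n$, dividing the remaining probability equally among the other classes.

For an array $(g_{vk})$ write $g(p)=\sum_{v,k}g_{vk}p_{vk}$. Call $g$ a *correction* at $p$ if:

- $|g_{vk}|\le2$ and $g_{v,\Pi(v)}=0$ for all $v,k$; and
- $g(p)\ge g(\Pi^*)+t$ for every repair $\Pi^*$ of cost at most $b$.

Each round finds a correction or returns a repair, as follows.

1. If $\mathrm{cost}(p)>b+t$, use $g_{vk}=\mathbf 1[k\ne\Pi(v)]$.
2. Otherwise, if $|e_{\emptyset,j}(p)|>t$ for some $j$, use $g_{vk}=\pm(\mathbf 1[k=j]-\mathbf 1[\Pi(v)=j])$, with the sign of $e_{\emptyset,j}(p)$.
3. Otherwise draw $\Pi'$ by Lemma 1 with $c=b+t$, and audit it. If it passes and meets the lemma's cost bound, return it. If the audit returns a test $(x,U)$ whose value at $p$ exceeds $\Gamma+t$, use $g_{vk}=\mathbf 1[v\in G_x](U_k-U_{\Pi(v)})$. In any other case, draw again.

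By Lemma 1, each draw ends step 3 with probability at least $0.7$. Given a correction, update
$$p_{vk}\leftarrow\frac{p_{vk}(1-\eta g_{vk})}{1-\eta\sum_jp_{vj}g_{vj}} .$$

Suppose a repair $\Pi^*$ of cost at most $b$ exists, and let $\Phi=-\sum_v\ln p_{v,\Pi^*(v)}\ge0$. Initially $\Phi\le b\ln(nK)+2$. At most $b$ of the numbers $g_{v,\Pi^*(v)}$ are nonzero. Using $-z-z^2\le\ln(1-z)\le-z$ for $|z|\le1/2$, an update changes $\Phi$ by at most
$$\eta\,g(\Pi^*)+4\eta^2b-\eta\,g(p)\le-\eta t+4\eta^2b=-\varepsilon^2b/16 .$$
So there are at most $16(\ln(nK)+2)/\varepsilon^2$ updates. If this number is exceeded, the procedure reports $\mathrm{OPT}>b$. Each $p_{vk}$ is a normalized product of polynomially many rationals of polynomial length, so the arithmetic takes polynomial time.

The full algorithm first audits $\Pi$ and returns it if it passes. Otherwise $0<\mathrm{OPT}\le n$, and the procedure succeeds for $b=n$. Binary search with $O(\log n)$ calls finds a $b$ for which the procedure has returned a repair and $\mathrm{OPT}>b-1$ is known. Then $b\le\mathrm{OPT}$. Dividing $\varepsilon$ by a constant gives the stated bound. ∎

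## B Additional Material for Section 5

### B.1 Populations as Polynomials

Write a two-class classification as a coloring $\chi$, with $+1$ for class 1 and $-1$ for class 2. Let $\chi(S)=\sum_{v\in S}\chi(v)$. A coloring is *balanced* if its classes have equal size. In that case
$$\Delta=\frac2n\max_x|\chi(G_x)| .$$

Give each PSV $j$ a variable $\xi_j$, equal to 0 if $j\in x$ and to 1 otherwise. A person belongs to $G_x$ exactly when the product of the variables of that person's PSVs is 1.

We represent an integer polynomial $f$ as a list of monomials with coefficients $\pm1$, repetitions allowed. Let $\|f\|$ be the length of the list. The population $\mathrm{Pop}(f)$ has one person per monomial. That person has the PSVs appearing in the monomial and is colored by its sign. In this population $\chi(G_x)=f(\xi)$. Products are expanded without cancellation, so $\|fg\|=\|f\|\,\|g\|$. The number of violated clauses of a 3-CNF formula is such a polynomial, with at most 8 monomials per clause.

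For 0/1 variables $a_1,\dots,a_M,a'_1,\dots,a'_M$, put $\alpha=\sum a_i$, $\beta=\sum a'_i$ and
$$\psi=\alpha\beta^r-\alpha^r\beta,\qquad \psi^*=\max|\psi| .$$
The list $\psi$ has $M^{r+1}$ monomials of each sign. The integer $\psi^*\le M^{r+1}$ can be computed by trying all $(\alpha,\beta)$.

**Lemma 2 (Ballast).** *For every $\gamma'\in(0,1)$ there are integers $r\ge2$ and $M_0$, and a constant $\theta\in(0,1)$, such that the following hold whenever $M$ is a positive multiple of $M_0$.*

1. *$\psi^*\ge\gamma'M^{r+1}$.*
2. *For either sign, there is a distribution on settings with $\psi=\pm\psi^*$ under which each monomial is nonzero with probability at most $1-\theta$.*
3. *For either sign and any collection of at most $\theta M$ monomials, some setting with $\psi=\pm\psi^*$ makes them all zero.*

**Proof:** Choose a rational $t_0\in(\gamma',1)$ and $r\ge2$ with $t_0-t_0^r\ge\gamma'$. Let $M_0$ be the denominator of $t_0$. Setting $\alpha=t_0M$ and $\beta=M$ proves item 1.

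Exchanging the two sets of variables negates $\psi$, so it suffices to treat the positive sign. At a maximizer write $\alpha=tM$ and $\beta=t'M$. Then
$$\gamma'\le tt'(t'^{\,r-1}-t^{r-1})\le1-t^{r-1}\le r(1-t).$$
With $\theta=\gamma'/r$, at least $\theta M$ of the $a_i$ are therefore zero. Permuting the $a_i$ preserves $\psi$, and every monomial contains some $a_i$. A uniformly random permutation gives item 2. A permutation that places a zero in each given monomial gives item 3. ∎

Since $\psi=0$ when all its variables equal 1, every setting with $\psi=\pm\psi^*$ corresponds to a nonempty $x$.

**Padding.** We will want the audit to pass exactly when $|\chi(G_x)|\le T$ for all $x$, where $T$ is a prescribed integer. This holds when $n=2\lceil T/\gamma\rceil$, since then $T\le\gamma n/2<T+1$. If a balanced population is smaller than this, we add people who have every PSV, half to each class. They belong only to $G_\emptyset$, and $\chi(G_\emptyset)=0$ for every balanced coloring.

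### B.2 Proof of Theorem 4

**Intuitive idea behind the reduction:** The explanation points to a group that is cheap to fix. If a formula is satisfiable, there are also equally unfair hidden groups, spread so evenly that each move helps only about a $\gamma$ fraction of them.

We reduce from 3-SAT. Let $f$ count the violated clauses of the input formula. Choose integers $p<q$ with $p/q>\gamma$ and $q/p>1/\gamma-\varepsilon/2$. Apply Lemma 2 with some $\gamma'\in(\gamma q/p,1)$ and $M=M_0$. Choose an integer $B=O(\|f\|)$ with $B\ge\|f\|$ and $\gamma'(B-1)\ge(\gamma q/p)(B+\|f\|)$.

The population $Q=\mathrm{Pop}(\psi\cdot(B-f))$ is balanced and satisfies
$$2p\,\psi^*(B-1)\ge\gamma q\,|Q| . \tag{2}$$
If the formula is satisfiable, some nonempty $x$ has $\chi(G_x)=\psi^*B$ in $Q$. Otherwise all groups of $Q$ have $|\chi|\le\psi^*(B-1)$.

The instance is built as follows, for an integer $d$ chosen later.

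1. Create $q$ *blocks*, each consisting of $4d$ copies of $Q$. Arrange them in a cycle. The $q$ runs of $p$ consecutive blocks are the *windows*.
2. Give each window its own copy of the PSVs of $Q$. A person inside the window has the same PSVs in this copy as in $Q$. A person outside it has all of them.
3. Put $A=4dp\,\psi^*B$. Choose a set $Z$ of $A$ people of class 1, made up of disjoint pairs of identical people. This is possible because $\psi^*B\le|Q|/2$. Give a new PSV $\ast$ to everyone outside $Z$.
4. Pad with $T=A-2d$. There is room by (2), since $T\ge4dp\,\psi^*(B-1)$.

Suppose $x$ is nonempty and $\ast\notin x$. Then $G_x$ lies in the blocks common to all windows from which $x$ takes a PSV. There are at most $p$ such blocks, and in each of them $G_x$ consists of $4d$ copies of a group of $Q$. So $|\chi(G_x)|\le A$, and $|\chi(G_x)|\le A-4d$ if the formula is unsatisfiable. If $\ast\in x$, then $G_x\subseteq Z$. Since $\chi(Z)=A$, the set $\{\ast\}$ attains the disparity in either case. We give it to the algorithm.

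*Unsatisfiable case.* Move one person from each of $d$ pairs in $Z$ to class 2, and move $d$ people originally in class 2 to class 1. A group with $\ast\in x$ is a union of pairs of $Z$, so its imbalance is now in $[0,A-2d]$. Every other imbalance changes by at most $2d$. Hence $\mathrm{OPT}\le2d$.

*Satisfiable case.* Each window contains a group of imbalance $A$, and a repair must move at least $d$ of its class 1 members. A person lies in at most $p$ of the $q$ windows. So at least $dq/p$ people leave class 1, equally many enter it, and $\mathrm{OPT}\ge2dq/p$.

The number $m$ does not depend on $d$. Choose a polynomially large $d>m^{C'}/\varepsilon$ for which $n\ge Cm$. In the unsatisfiable case the algorithm's repair costs less than $2d(1/\gamma-\varepsilon/2)<2dq/p$. Its cost therefore decides satisfiability with probability at least $2/3$. ∎

### B.3 An Embedding Lemma

From now on $r,M_0,\theta$ come from Lemma 2 with $\gamma'=(1+\gamma)/2$.

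A *core* consists of:

- a nonempty population $W$ with a balanced initial coloring;
- an integer $\tau$ with $0\le\tau\le|W|$; and
- a polynomial $f(\xi)$ that is nonnegative on all 0/1 settings.

Some variables of $f$ may belong to PSVs that nobody in $W$ has. Write $W_\xi$ for the group of $W$ defined by $\xi$. Given $M$, call $h(\xi)=\tau+\psi^*f(\xi)$ the *allowance* of $\xi$.

**Lemma 3.** *Given a core and a positive multiple $M$ of $M_0$, one can construct an instance containing $W$, in time polynomial in $M$ and the size of the core. It has $2M$ additional PSVs and $n=\Theta(M^{r+1}(\|f\|+|W|))$ people, and it has the following properties.*

*(a) If $\chi$ is a balanced coloring of $W$ with $|\chi(W_\xi)|\le h(\xi)$ for all $\xi$, then recoloring $W$ by $\chi$ gives a repair.*

*(b) Let $\sigma\ge0$ be an integer, and let $\chi$ be a balanced coloring of the instance with disparity at most $\gamma+2\sigma/n$. Suppose that, outside $W$, it moves $y_+$ people out of class 1 and $y_-$ people into class 1. Then for all $\xi$,*
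$$\pm\chi(W_\xi)\le h(\xi)+\sigma+2(1-\theta)\,y_\pm .$$

*(c) If a repair $\chi$ moves at most $\theta M$ people outside $W$, then $|\chi(W_\xi)|\le h(\xi)$ for all $\xi$.*

**Proof:** Put $B=\lceil2(\|f\|+|W|)/(1-\gamma)\rceil$ and $T=\psi^*B+\tau$. Add to $W$ the ballast $\mathrm{Pop}(\psi\cdot(B-f))$, which is balanced. Nobody in $W$ has any of the $2M$ new PSVs. Then pad to threshold $T$. There is room, because $\gamma'/\gamma\ge1+(1-\gamma)/2$ gives
$$2T/\gamma\ge2(\gamma'/\gamma)M^{r+1}B\ge2M^{r+1}(B+\|f\|)+|W| .$$
For every $\xi$ we have $0\le f(\xi)\le B$ and
$$\psi^*(B-f(\xi))=T-h(\xi). \tag{3}$$

For (a), let $x$ be nonempty. By (3), the ballast contributes at most $T-h(\xi)$ to $|\chi(G_x)|$. The core contributes at most $h(\xi)$, and the padding contributes nothing.

For (b), fix $\xi$ and a sign, and extend $\xi$ by a setting with $\psi=\pm\psi^*$. The resulting group contains no padding. Let $Y$ be the number of its ballast members who are among the $y_\pm$ moved people. Moves in the opposite direction only increase $\pm\chi(G_x)$, so (3) gives
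$$T+\sigma\ \ge\ \pm\chi(G_x)\ \ge\ T-h(\xi)-2Y\pm\chi(W_\xi). \tag{4}$$
The monomial of each ballast person contains a monomial of $\psi$. By item 2 of Lemma 2, some extension has $Y\le(1-\theta)y_\pm$. This proves (b).

For (c), item 3 of Lemma 2 gives an extension with $Y=0$. Apply (4) with $\sigma=0$. ∎

Both remaining reductions start from the following $\Sigma_2^p$-complete problem [17]. Given a 3-CNF formula $\varphi(z,z')$, call $z\in\{0,1\}^N$ *good* if no $z'$ satisfies $\varphi(z,z')$. The question is whether a good $z$ exists. By adding unused variables, we may assume that $N$ exceeds any given constant.

### B.4 Proof of Theorem 5(a)

**Intuitive idea behind the reduction:** The auditor can isolate every subset of the core except those that encode a good assignment. It can also avoid any small set of moved ballast people.

Let $W=\{0,\dots,N\}\times\{0,1\}$, with any balanced initial coloring. Give each person one private PSV, so that $W_\xi$ can be any subset of $W$. For $z\in\{0,1\}^N$ put
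$$S_z=\{(0,0)\}\cup\{(i,z_i):1\le i\le N\}.$$
Call $S\subseteq W$ *exposed* unless $S$ or $W\setminus S$ equals $S_z$ for a good $z$.

Being exposed is an NP property: at most one $z$ has to be considered, and a satisfying $z'$ certifies that it is not good. By the Cook–Levin theorem we can construct a 3-CNF formula, in the private variables and auxiliary ones, that can be satisfied by a choice of the auxiliary variables exactly when $W_\xi$ is exposed. Let $f$ count its violated clauses, and put $\tau=N$.

Apply Lemma 3 with a polynomially large $M$, chosen so that $m\le3M$ and $m^\varepsilon\ge2N+2$. Since $n\ge M^3$, we also have $n\ge Cm$.

*Suppose $z$ is good.* Color $S_z$ by $+1$ and the rest of $W$ by $-1$. Every subset of $W$ has $|\chi|\le N\le h$, except for $S_z$ and its complement, which have $|\chi|=N+1$. These two are not exposed, so for them $f\ge1$ and $h\ge N+1$. By Lemma 3(a), $\mathrm{OPT}\le2N+2\le m^\varepsilon$.

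*Suppose no $z$ is good.* Every subset of $W$ is then exposed, so it equals $W_\xi$ for some $\xi$ with $h(\xi)=N$. Every coloring of $W$ has a monochromatic subset of size $N+1$. By Lemma 3(c), every repair moves more than $\theta M\ge\theta m/3$ people. ∎

### B.5 Proof of Theorem 5(b)

**Intuitive idea behind the reduction:** The core stores many copies of each bit of a codeword, and setting all the copies takes exactly $b$ moves. If many copies are inconsistent, some group is unbalanced by $\Omega(\sqrt{mb})$. If they are nearly consistent, the auditor reads off the stored word and can object unless it encodes a good assignment. Moving ballast does not avoid the loss, since a ballast move is worth at most $1-\theta$ of a core move.

**Tools.** We use two known constructions and one inequality.

- *Codes* [16]. There is $\delta>0$ with the following property for all large $N$. There are a polynomial time map $\mathrm{Enc}:\{0,1\}^N\to\{0,1\}^\ell$, with $\ell=O(N)$, and an integer $g$ with $\delta\ell\le g\le\ell/2$. Every word is within Hamming distance $g$ of $\mathrm{Enc}(z)$ for at most one $z$, and this $z$ can be found in polynomial time.
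- *Expanders* [6]. There are constants $D$ and $\eta>0$ with the following property for every perfect square $R$. One can construct in polynomial time permutations $\pi_1=\mathrm{id},\pi_2,\dots,\pi_D$ of $[R]$ such that, for every $S\subseteq[R]$, at least $\eta\min(|S|,R-|S|)$ pairs $(w,d)$ have exactly one of $w,\pi_d(w)$ in $S$.

**Lemma 4.** *Let $F:\{0,\dots,m_0-1\}^{s+1}\to\{0,\pm2\}$, and let $N_j$ be the number of nonzero entries whose first coordinate is $j$. Then the sum of $F$ over some product set $I_0\times\dots\times I_s$ has absolute value at least $6^{-s}\sum_j\sqrt{N_j}$.*

**Proof:** Take independent uniform signs $\zeta_{i,j}$ for $1\le i\le s$, and put
$$X_j=\sum_{j_1,\dots,j_s}F(j,j_1,\dots,j_s)\,\zeta_{1,j_1}\cdots\zeta_{s,j_s}.$$
Then $\mathbb EX_j^2=4N_j$. Bonami's lemma [13] says that a polynomial $X$ of degree $s$ in uniform signs satisfies $\mathbb EX^4\le9^s(\mathbb EX^2)^2$. By Hölder's inequality, when $N_j>0$,
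$$\mathbb E|X_j|\ge(\mathbb EX_j^2)^{3/2}/(\mathbb EX_j^4)^{1/2}\ge2\cdot3^{-s}\sqrt{N_j}.$$
Fix signs with $\sum_j|X_j|\ge2\cdot3^{-s}\sum_j\sqrt{N_j}$, and choose $\zeta_{0,j}=\pm1$ with $\zeta_{0,j}X_j=|X_j|$. Splitting each coordinate according to its signs writes $\sum_j|X_j|$ as a signed sum of $2^{s+1}$ sums of $F$ over product sets. The largest of these meets the bound. ∎

**Parameters.** Use $M=M_0$, so that $\psi^*$ is a constant. Call a word $t\in\{0,1\}^\ell$ *exposed* unless $t$ or its complement is within distance $g$ of $\mathrm{Enc}(z)$ for a good $z$. Decoding leaves at most two $z$ to consider, so this is an NP property.

By the Cook–Levin theorem, construct a 3-CNF formula $\varphi'$ in variables $\xi_{i,u}$ ($i\in[\ell]$, $u\in\{0,1\}$) and auxiliary variables, with the following property. The auxiliary variables can be chosen to satisfy $\varphi'$ exactly when $\xi_{i,u}=\mathbf 1[u=t_i]$ for an exposed word $t$.

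Let $\Lambda$ be the total number of variables and clauses of $\varphi'$. Put $R=(2\psi^*\Lambda^{c_0})^2$ and $b=\ell R$, where the constant positive integer $c_0$ is large enough that $b\ge\Lambda^a$ and $b\ge\Lambda^{2a/(a-1)}$. Let $m_0$ be the least even integer that is at least $b^{1/a}$, and let $s=\lceil a\rceil$. Since $m_0\le3b^{1/a}$ and $b$ is even,
$$\Lambda\le m_0\le b\le m_0^{s+1},\qquad \sqrt{bm_0}\le2b/\Lambda . \tag{5}$$
Split $[R]$ into $\Lambda$ *segments* of size $\omega=R/\Lambda$. Note that $\psi^*$ divides $\omega$.

**The core.** Let $W=[\ell]\times[R]\times\{0,1\}$, so $|W|=2b$. Its PSVs form families $0,1,\dots,D$.

- *Family $d\ge1$.* Partition $W$ into the $b$ pairs $\{(i,w,0),(i,\pi_d(w),1)\}$, called the $d$-pairs. Number them $0,\dots,b-1$, and write each number with $s+1$ digits in base $m_0$, least significant first. There is one PSV for each digit position and digit value. It is held by the members of the $d$-pairs with that digit. Thus every product set of digit values defines a group, and every group defined by this family alone is a union of $d$-pairs.
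- *Family 0.* For each $(i,u)$ there is a PSV, with variable $\xi_{i,u}$, held by all people $(i,w,u)$. For each segment there is a PSV held by all people whose $w$ lies in it.

Initially, the members of the even-numbered 1-pairs form class 1. Call this set $W^+$ and its complement $W^-$. Both have size $b$. Since $m_0$ is even, both are defined by product sets of family 1.

**The allowance.** Let $\nu$ be the sum of the $\Lambda$ segment variables. Add $O(\Lambda)$ clauses and auxiliary variables to $\varphi'$ to express the further condition $\nu\ge1$. Let $V$ count the violated clauses of the resulting formula. Introduce *mode* variables $\mu_0,\dots,\mu_D$. No core person has the PSV of a mode or auxiliary variable.

Write $|j|$ for the number of core people who have PSV $j$. Put $\tau=0$ and $f=f_1+f_2+f_3$, where
$$f_1=2b\Big(\sum_{d=0}^D\mu_d-1\Big)^2,\qquad f_2=\sum_{d=0}^D(1-\mu_d)\sum_{j\in\text{family }d}|j|\,(1-\xi_j),$$
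$$f_3=\mu_0\,\frac{\omega}{\psi^*}\,\big(\ell(\nu+V)-2g\big).$$
Since $\nu+V\ge1$ always and $2g\le\ell$, all three are nonnegative.

Clearly $\|f_1\|=O(b)$. Each person has $O(1)$ PSVs, so $\|f_2\|=O(b)$. Also $\|f_3\|=O(\omega\ell\Lambda)=O(b)$. Lemma 3 therefore gives, in polynomial time, an instance with $n=\Theta(b)$ and $m=\Theta(m_0)$. Hence $n=\Theta(m^a)$.

We record the allowances of two kinds of groups. In each case, set the family's mode variable to 1 and the other mode variables to 0, and select no PSV from any other family.

- **(G1)** A group defined by a product set of a family $d\ge1$ can be obtained with $h=0$.
- **(G2)** For an exposed word $t$ and a segment $I$, the group $\{(i,w,t_i):i\in[\ell],\,w\in I\}$ can be obtained with $\nu=1$ and $V=0$. Its allowance is then $\omega(\ell-2g)\le(1-2\delta)\ell\omega$.

**Suppose $z$ is good.** Put $\chi(i,w,u)=+1$ exactly when $u=\mathrm{Enc}(z)_i$. Every $d$-pair has one member of each color. So $\chi$ is balanced, and it differs from the initial coloring on exactly one member of each 1-pair. We check that $|\chi(W_\xi)|\le h(\xi)=\psi^*f(\xi)$ for every $\xi$.

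If $\sum_d\mu_d\ne1$, then $h\ge2b=|W|$. Otherwise exactly one $\mu_d$ equals 1. Let $W'$ be the group defined by the selected PSVs of family $d$ alone. The other selected PSVs remove at most $f_2$ people from $W'$. Thus $|\chi(W_\xi)|\le|\chi(W')|+\psi^*f_2$, and it suffices to show $|\chi(W')|\le\psi^*f_3$.

For $d\ge1$ we have $\chi(W')=0$. For $d=0$ we have $\chi(W')=\nu\omega J$, where
$$J=\sum_i\big(\xi_{i,\mathrm{Enc}(z)_i}-\xi_{i,1-\mathrm{Enc}(z)_i}\big),\qquad |J|\le\ell .$$

- If $V\ge1$, then $\psi^*f_3\ge\nu\omega\ell$, as required.
- If $V=0$, then $\nu\ge1$ and $\xi$ encodes an exposed word. Its distance from $\mathrm{Enc}(z)$ lies between $g$ and $\ell-g$, so $|J|\le\ell-2g$. Hence $|\chi(W')|\le\nu\omega(\ell-2g)\le\omega(\ell\nu-2g)=\psi^*f_3$.

By Lemma 3(a), $\mathrm{OPT}\le b$.

**Suppose no $z$ is good.** Then every word is exposed. Put
$$\varepsilon_0=\frac{\delta}{2(1+2D/\eta)},\qquad H=\min\Big(\frac{6^{-s}\varepsilon_0}{\sqrt2},\frac\delta2\Big)\sqrt{bm_0}.$$

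*Claim.* For every coloring $\chi$ of $W$, balanced or not, some $\xi$ has $|\chi(W_\xi)|\ge h(\xi)+H$.

First suppose that, for some $d$, at least $\varepsilon_0b$ of the $d$-pairs are monochromatic. Let $F$ assign to each digit string the color sum of its $d$-pair, or 0 if there is no such pair. In Lemma 4 each $N_j$ is at most $\lceil b/m_0\rceil\le2b/m_0$. So some product set has
$$|\chi|\ \ge\ 6^{-s}\,\frac{\varepsilon_0b}{\sqrt{2b/m_0}}\ \ge\ H,$$
and the claim follows from (G1).

Now suppose that, for every $d$, fewer than $\varepsilon_0b$ of the $d$-pairs are monochromatic. If $\chi(i,w,1)\ne\chi(i,\pi_d(w),1)$, then the 1-pair or the $d$-pair containing $(i,w,0)$ is monochromatic. So at most $2D\varepsilon_0b$ triples $(i,w,d)$ have this property. By expansion, at most $2D\varepsilon_0b/\eta$ pairs $(i,w)$ have $\chi(i,w,1)$ different from the majority color of $\chi(i,\cdot,1)$, with ties broken arbitrarily.

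Let $t_i=1$ if this majority color is $+1$, and $t_i=0$ otherwise. Then $\chi(i,w,t_i)=+1$ unless $(i,w)$ is in the minority or its 1-pair is monochromatic. There are at most $(1+2D/\eta)\varepsilon_0b=\delta b/2$ exceptions, so
$$\sum_{i,w}\chi(i,w,t_i)\ge(1-\delta)b .$$
For some segment, the group in (G2) therefore has imbalance at least $(1-\delta)\ell\omega$. This exceeds its allowance by at least $\delta\ell\omega=\delta b/\Lambda$, which is at least $H$ by (5). This proves the claim.

Finally, put $\sigma=\lfloor\theta H/6\rfloor$, and consider any balanced coloring $\chi$ of the instance with disparity at most $\gamma+2\sigma/n$. Let $y=y_++y_-$ be the number of people outside $W$ that it moves. The claim and Lemma 3(b) give
$$y\ge(H-\sigma)/2 .$$
Suppose $k_\pm$ members of $W^\pm$ are moved. Then $\pm\chi(W^\pm)=b-2k_\pm$. By (G1) and Lemma 3(b),
$$k_\pm\ge\frac{b-\sigma}{2}-(1-\theta)y_\pm .$$
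The total number of people moved is therefore
$$k_++k_-+y\ \ge\ b-\sigma+\theta y\ \ge\ b+\frac{\theta H}{2}-\frac{3\sigma}{2}\ \ge\ b+\frac{\theta H}{4}.$$
Since $H=\Theta(\sqrt{mb})$ and $2\sigma/n=\Theta(\sqrt{m/n})$, this is the second case of Theorem 5(b), for a small enough constant $c$. ∎
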